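\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\X}{\mathbf X}
\newcommand{\G}{\mathbf G}
\newcommand{\U}{\mathbf U}
\newcommand{\bb}{\mathbf b}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{Near-Optimal Learning without Training\\ in Gibbs Ensembles of Suitably Drawn Random Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gibbs ensemble draws classifiers at random, weights each by $\exp(-\beta\cdot\text{training error})$ and takes a vote. We prove that in two basic learning problems in dimension $d$ this rule can replace training, using polynomially many members drawn from a designed but data-independent prior. First, for a Gaussian teacher perceptron and $O(d)$ samples, a vote of bounded-size sign networks that may abstain comes within any fixed $\varepsilon$ of the Bayes-optimal error. A single prior works for all input laws with a given sub-Gaussian constant that satisfy two non-degeneracy conditions. Second, on Gaussian inputs, a vote of $\pm1$-valued networks learns every fixed binary multi-index teacher of leap at most $k$, to excess error $\varepsilon$, from $d^{\max(1,k/2)+\delta}$ samples. Up to $\delta>0$, this is the conjectured limit for efficient noise-tolerant algorithms. The exponent of the ensemble size depends on the accuracy and on the constants of the problem. Behind the first result is an approximation of the Bayes rule by the increment of one bounded-degree polynomial of the data, which requires neither independent coordinates nor rotational invariance.
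\end{abstract}

\section{Introduction}
A randomly initialized network knows nothing about the task it will face, and it normally acquires that knowledge through a long sequence of dependent updates. Muscarnera, Loreti, Todeschini, Fumagalli and Regazzoni \cite{source} proposed to dispense with the updates. Given a sample $S=\{(\x_a,y_a)\}_{a=1}^N\subset\R^d\times\{-1,1\}$, one draws classifiers $h_1,\dots,h_n$ independently from a prior $\mu$, chosen before seeing $S$, and predicts
\begin{equation}\label{eq:rule}
\hat y_{ens}(\x)=\sign\Big(\sum_{i=1}^n e^{-\beta\mathcal L(h_i)}h_i(\x)\Big),
\qquad
\mathcal L(h)=\frac1N\sum_{a=1}^N\one[h(\x_a)\ne y_a].
\end{equation}
No member is modified, and the weight of each depends only on its own loss. For random perceptrons on isotropic Gaussian data, \cite{source} found that the vote is accurate although every member is close to chance, and derived the approximate optimum $\beta=\pi\sqrt{d-2}$ for infinite data. That work left open whether the phenomenon holds for general data, what happens with multilayer members, and whether the rule is a real alternative to training.

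These points lead to one question: \emph{how much statistical power is lost by replacing training with \eqref{eq:rule}, when $n$ is polynomial in $d$?} The restriction on $n$ is essential, since an exponentially large ensemble can simply contain the teacher.

We show that, with the right prior, the loss can be made arbitrarily small. For a Gaussian teacher perceptron and $N=O(d)$, the vote is within $\varepsilon$ of the best learning rule of any kind, simultaneously for all non-degenerate sub-Gaussian input laws with given constants. For a fixed multilayer teacher on Gaussian inputs, it finds the hidden features with the best known sample exponent, up to an arbitrarily small $\delta$. These are existence theorems. The priors are designed for the purpose, the polynomial has a large degree, and in the first result members may output $0$, which counts as an error in $\mathcal L$.

After reviewing the literature in Section \ref{sec:related}, we treat the teacher perceptron in Section \ref{sec:bayes}, where we also describe which learning rules a Gibbs vote can express. Section \ref{sec:multi} treats multilayer teachers. Section \ref{sec:phys} gives a physical reading and the remaining questions. The detailed proofs are in the appendices.

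\section{Related work}\label{sec:related}
The closest work is \cite{source}, which introduced the model. Opper and Haussler \cite{oh} showed that a committee of perceptrons reaches the Bayes error, asymptotic to $0.44\,d/N$ for large $N/d$ on isotropic data; see \cite{barbier} for a rigorous treatment of the Bayes error. Their members are drawn from the version space, so they depend on the data. Obtaining such members by blind guessing, as in \cite{buzaglo}, takes exponentially many draws. Random guessing followed by voting has also been used around pretrained weights \cite{gan}. Random features with a ridge readout fit only a low-degree part of the target from polynomially many samples \cite{mmm}, so they do not give the guarantee of Section \ref{sec:multi}.

Our theorems resemble the universality results for gradient descent \cite{as,akmss}, where a designed network and initialization make a fixed learning rule emulate other algorithms; \cite{akmss} also isolates single examples from averages. Those emulations are sequential. Abstaining members are the specialists of \cite{fssw}.

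Approximation of iterative algorithms by bounded-degree polynomials is known for approximate message passing on matrices with independent entries \cite{blm,mw,is}. There it rests on state evolution, which is not available for the input laws considered here. We use instead a higher-order form of the leave-one-out method \cite{elkaroui} and the variational formula of Bou\'e, Dupuis and Borell \cite{bd,borell}.

The leap of a multi-index model was introduced in \cite{abm}. Damian, Lee and Bruna \cite{dlb} defined its generative version $k$. They gave a sequential spectral algorithm using $O(d^{\max(1,k/2)})$ samples, and a low-degree lower bound with the same exponent. The estimator in Appendix \ref{app:multi} is a polynomial version of their algorithm. Our contribution there is to reach their exponent with the rule \eqref{eq:rule}.

\section{Training-free Bayes-optimal classification}\label{sec:bayes}
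Let the inputs be i.i.d.\ with law $\mathsf P$, and let $y=\sign(\w_*^T\x)$ for an independent teacher $\w_*\sim\mathcal N(\mathbf 0,\mathbf I_d)$. We call $\mathsf P$ \emph{$K$-regular} if
\begin{equation*}
\E\, e^{(\mathbf v^T\x)^2/K^2}\le2\ \text{ for all unit }\mathbf v,
\qquad
\PP\big(\|\x\|<\sqrt d/K\big)\le K/d,
\end{equation*}
and the first coordinate of $\x$ has a density bounded by $K$. Examples are Gaussians whose covariance spectrum lies in a fixed compact subset of $(0,\infty)$, and arbitrary mixtures of these with bounded means. Let $\varepsilon_B(\mathsf P,N)$ be the smallest test error, averaged over the teacher and the sample, of any learning rule. The rule may know $\mathsf P$ and use unlimited computation.

A \emph{network with $m$ first-layer perceptrons} is a map $\R^d\to\{-1,0,1\}$ that depends on $\x$ only through $m$ thresholded affine functions. It can be computed with a second hidden layer of at most $2^m$ sign neurons and an output neuron with $\sign(0)=0$. Ties in the final vote \eqref{eq:rule} are resolved as $+1$.

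\begin{theorem}\label{thm:bayes}
For all $K\ge1$ and $\varepsilon>0$ there are $C,d_0$ with the following property. For $d\ge d_0$, $N\le Kd$ and $1\le\beta\le N$, there is a prior $\mu$ on networks with at most $C$ first-layer perceptrons such that, for every $K$-regular $\mathsf P$ and every $n\ge d^C$,
\[
\PP\big(\hat y_{ens}(\x)\ne y\big)\le\varepsilon_B(\mathsf P,N)+\varepsilon .
\]
\end{theorem}

The prior depends only on $K,\varepsilon,d,N,\beta$. When $N$ is proportional to $d$, the value $\beta=\pi\sqrt{d-2}$ of \cite{source} is allowed.

To see what has to be constructed, consider which rules a vote can express. For a function $\Phi$ of $N+1$ labeled points, define its \emph{increment}
\[
\Delta\Phi(S,\x)=\Phi\big(S\cup(\x,+1)\big)-\Phi\big(S\cup(\x,-1)\big).
\]
Put $\tau=e^{\beta/N}-1$ and $Z_h(T)=\prod_{(\x,y)\in T}(1+\tau\one[h(\x)=y])$. Then
\begin{equation}\label{eq:increment}
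e^{-\beta\mathcal L(h)}=e^{-\beta}Z_h(S),
\qquad
\Delta Z_h(S,\x)=\tau Z_h(S)\,h(\x).
\end{equation}
Hence every Gibbs vote is the sign of the increment of $\sum_iZ_{h_i}$, a function that treats the test point and the training points symmetrically. For bounded-degree polynomials the converse holds.

Cut $\R^d$ along the first coordinate into \emph{slabs} of width $\rho=1/(dN^2)$, and give each slab a fixed mark in $\{0,1\}$. Write $\chi(\x)$ for the mark of the slab containing $\x$; marks are needed only in Section \ref{sec:multi}. A set of inputs is \emph{separated} if they lie in $[-d,d]^d$ and in distinct slabs. A \emph{potential of order $D$} is a polynomial in the variables $(\x_a,y_a,\chi(\x_a))_{a=0}^N$ that is invariant under permutations of the samples, has degree at most $D$, and has coefficients of size at most $d^D$. It is \emph{label-linear} if every sample occurring in a monomial occurs there with its label to the first power.

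\begin{theorem}\label{thm:realize}
For every $D$ there is $C$ such that the following holds for $d\ge2$, $N\le d^D$ and every potential $\Phi$ of order $D$.

(a) For $1\le\beta\le N$ there is a prior on networks with at most $3D$ first-layer perceptrons such that, whenever the inputs of $S$ and $\x$ together are separated and $\Delta\Phi(S,\x)\neq0$,
\[
\PP_{h_1,\dots,h_n}\big(\hat y_{ens}(\x)\ne\sign\Delta\Phi(S,\x)\big)\le\frac{d^C}{n\,\Delta\Phi(S,\x)^2}.
\]

(b) If $\Phi$ is label-linear and $1\le\beta\le\sqrt N$, the same bound holds for a prior on $\pm1$-valued sign networks with at most $d^C$ neurons.
\end{theorem}

The proof is in Appendix \ref{app:realize}. Because of the symmetry constraint, it is not enough to approximate the Bayes predictor by some polynomial: that polynomial must be an increment. The natural candidate for $\Phi$ is the log-probability of the labels, a free energy of order $N$ whose increments must be reproduced to within a small constant. This is the main step. Write $p_*=\PP(y=1\mid S,\x)$.

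\begin{proposition}\label{prop:potential}
For all $K\ge1$ and $\varepsilon>0$ there are $D,d_0$ such that, for $d\ge d_0$ and $N\le Kd$, some potential $\Phi$ of order $D$, not involving marks, satisfies
\[
\E\,\big|2p_*-1-\tanh(\Delta\Phi(S,\x)/2)\big|\le\varepsilon
\qquad\text{for every $K$-regular }\mathsf P.
\]
\end{proposition}

The proof occupies Appendices \ref{app:free}--\ref{app:poly}. It remains to combine the two statements.

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
Let $\bar y=\E[y\mid S,\x]$. The error of the vote exceeds that of $\sign\bar y$ by $\E\,|\bar y|\one[\bar y\,\hat y_{ens}<0]$. Let $\psi$ be odd, nondecreasing and $1$-Lipschitz, and suppose that $\bar y\,\hat y_{ens}<0$. If $\hat y_{ens}=\sign\Delta\Phi$ or $|\Delta\Phi|<1/d$, then $|\bar y|\le|\bar y-\psi(\Delta\Phi)|+1/d$. With $C$ from Theorem \ref{thm:realize} and $n\ge d^{C+3}$, it follows that
\begin{equation}\label{eq:plugin}
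\text{excess error}\le\E\min\{1,|\bar y-\psi(\Delta\Phi)|\}+\frac2d+\PP(\text{not separated}).
\end{equation}
For $K$-regular inputs the last term is at most $KN^2\rho+2d(N+1)e^{-d^2/K^2}=o(1)$. Take $\psi(u)=\tanh(u/2)$ and apply Proposition \ref{prop:potential} with $\varepsilon/2$.
\end{proof}

\section{Training-free learning of multilayer teachers}\label{sec:multi}
The posterior of a perceptron is log-concave, and one may suspect that training becomes necessary when several hidden features must be found one after another. Let therefore $\x\sim\mathcal N(\mathbf 0,\mathbf I_d)$, and let $y\in\{-1,1\}$ satisfy
\[
\E[y\mid\x]=f(\U^T\x).
\]
Here $\U\in\R^{d\times r}$ has orthonormal columns and is unknown, and $f:\R^r\to[-1,1]$ is a fixed measurable function. This covers every fixed teacher network with $r$ first-layer neurons, of any depth and with any activations, with or without label noise. A classifier that knows $\U$ and $f$ has error $\varepsilon_f=\E(1-|f|)/2$.

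We say that $f$ has \emph{leap at most $k$} if the following holds for every subspace $V\subset\R^r$ such that $f$ is not a function of the projection onto $V$. In orthonormal coordinates adapted to $V\oplus V^\perp$, the Hermite expansion of $f$ has a nonzero term whose degree in the $V^\perp$ coordinates lies between $1$ and $k$. For binary labels the least such $k$ is the generative leap of \cite{dlb}. For example, the parity of $r$ orthogonal perceptrons has leap $r$.

\begin{theorem}\label{thm:multi}
Let $f$ have leap at most $k$, let $\varepsilon,\delta>0$, and put $N=\lceil d^{\max(1,k/2)+\delta}\rceil$. There are $C,d_0$ such that, for $d\ge d_0$ and $1\le\beta\le\sqrt N$, some prior on $\pm1$-valued sign networks with at most $d^C$ neurons satisfies
\[
\PP\big(\hat y_{ens}(\x)\ne y\big)\le\varepsilon_f+\varepsilon
\qquad\text{for every $\U$ and every }n\ge d^C.
\]
If members may abstain, $C$ first-layer perceptrons per member suffice, for any $1\le\beta\le N$.
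\end{theorem}

The proof is in Appendix \ref{app:multi}. The prior depends on $f$ only through $k$ and two integer accuracy parameters. The sample exponent does not grow as $\varepsilon\to0$. By \cite[Theorem 1]{dlb}, with $O(d^{k/2-\delta})$ samples, where $k$ is the exact leap, polynomials of degree $O(\log^2d)$ cannot weakly detect the directions that lie beyond the largest leap. A smaller exponent is therefore not expected from any efficient noise-tolerant method, trained or not.

\section{Physical interpretation, future work and conclusion}\label{sec:phys}
Think of the labeled examples as particles and of $\sum_iZ_{h_i}$ as their partition function. By \eqref{eq:increment}, the vote inserts a test particle and selects the label that costs less free energy. Each member built in Appendix \ref{app:realize} supplies one interaction among at most $D$ particles, while members never interact with one another. Proposition \ref{prop:potential} says that such few-body interactions reproduce the insertion free energy of the Bayesian posterior to any fixed accuracy, with $D$ independent of the dimension. The effect is entirely collective: each member in Theorem \ref{thm:bayes} abstains on all but a vanishing fraction of inputs.

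Three questions remain. First, our exponents $C$ are far too large for practice, and we do not know how they must depend on $\varepsilon$. Second, our priors are designed, and we prove nothing about standard Gaussian initializations. Third, we do not know whether Theorem \ref{thm:bayes} holds without abstention. A $\pm1$-valued member satisfies $Z_h(S\cup(\x,1))+Z_h(S\cup(\x,-1))=(2+\tau)Z_h(S)$, which excludes interactions that involve an input without its label. Our potential for the perceptron uses such interactions.

Within these limits, the two problems studied here need no sequential training. Independent random networks, each weighted by its own error, are enough.

\begin{appendices}

\section{Construction of the ensemble from a potential}\label{app:realize}
We prove Theorem \ref{thm:realize}. Here $C$ depends only on $D$.

A \emph{term} $\theta$ consists of $j$ distinct slabs meeting $[-d,d]^d$, where $1\le j\le D$, exponents $e_1,\dots,e_j\in\{0,1\}$, and multi-indices $\nu_1,\dots,\nu_j$ with $\sum_i|\nu_i|\le D$. Let $T$ be a separated set of $N+1$ labeled points. If for each $i$ the $i$-th slab contains a point $(\x_{a_i},y_{a_i})$ of $T$, put $Q_\theta(T)=\prod_iy_{a_i}^{e_i}\x_{a_i}^{\nu_i}$. Otherwise put $Q_\theta(T)=0$.

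By symmetry, $\Phi$ is a linear combination of monomials summed over tuples of distinct points. On separated sets this is a sum over tuples of distinct occupied slabs. The marks are determined by the slabs and $y_a^2=1$, so
\[
\Phi(T)=\text{const}+\sum_\theta\lambda_\theta Q_\theta(T).
\]
There are $O(d^2N^2)$ relevant slabs, hence $\sum_\theta|\lambda_\theta|\le d^C$. We may assume that some $\lambda_\theta$ is nonzero.

For a term $\theta$ with $\lambda_\theta\neq0$ we define a random member. If $b$ is uniform on $[-d,d]$ and $|u|\le d$, then $\E\sign(u-b)=u/d$. Taking products of such coordinate thresholds gives independent random functions $\xi_i:\R^d\to\{-1,1\}$ with $\E\xi_i(\x)=d^{-|\nu_i|}\x^{\nu_i}$ on the cube. Draw signs $\sigma_1,\dots,\sigma_j$ uniformly subject to $\prod_i\sigma_i=\sign\lambda_\theta$, and independent uniform signs $s_i$. On the $i$-th slab let
\[
h(\x)=\begin{cases}\sigma_i\xi_i(\x)&\text{if }e_i=1,\\[2pt] s_i\,(1+\sigma_i\xi_i(\x))/2&\text{if }e_i=0,\end{cases}
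\]
and let $h=0$ elsewhere. This uses at most $2D$ perceptrons for the slabs and $D$ for the $\xi_i$.

Given $\sigma$, the restrictions of $h$ to different slabs are independent. A point $(\x,y)$ in the $i$-th slab contributes to $Z_h(T)$ a factor of conditional mean $\alpha_i+\sigma_ib_iy^{e_i}\x^{\nu_i}$, where
\[
\alpha_i=1+2^{e_i-2}\tau,\qquad b_i=2^{e_i-2}\tau d^{-|\nu_i|}.
\]
A product of the $\sigma_i$ over a nonempty proper subset has mean zero. Therefore
\begin{equation}\label{eq:member}
\E Z_h(T)=\prod_{i\text{ occupied}}\alpha_i+\sign(\lambda_\theta)\,b_\theta\,Q_\theta(T),
\qquad b_\theta=\prod_ib_i .
\end{equation}
The first product does not depend on the labels.

To define $\mu$, choose $\theta$ with probability $|\lambda_\theta|/(\Lambda b_\theta)$, where $\Lambda=\sum_\theta|\lambda_\theta|/b_\theta$, and then draw $h$ as above. Since $1/N\le\tau\le e-1$, we have $\Lambda\le d^C$. By \eqref{eq:increment} and \eqref{eq:member},
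\[
\E_\mu[Z_h(S)h(\x)]=\frac{\Delta\Phi(S,\x)}{\tau\Lambda}.
\]
A member is nonzero on at most $D$ training points, so $Z_h(S)\le e^D$. Chebyshev's inequality proves (a).

For (b), all $e_i$ equal $1$. Replace the value $0$ by an independent uniform sign on each remaining slab that meets the cube, and by $+1$ on all other slabs. The member is now $\pm1$-valued and has at most $d^C$ neurons. With $\alpha=1+\tau/2$, the same computation gives
\[
\E Z_h(T)=\alpha^{N+1}\big(1+\sign(\lambda_\theta)\,\alpha^{-j}b_\theta\,Q_\theta(T)\big).
\]
Choose $\theta$ as before, with $\alpha^{-j}b_\theta$ in place of $b_\theta$. The rescaled weight $W=\alpha^{-N}Z_h(S)$ then satisfies $\E[Wh(\x)]=\alpha\,\Delta\Phi/(\tau\Lambda)$. Moreover $W=\prod_a(1+t\,y_ah(\x_a))$ with $t=\tanh(\beta/2N)$, so
\[
\E W^2\le4^D(1+t^2)^N\le4^De^{1/4}.
\]
Chebyshev's inequality again applies. \qed

\section{The Bayes rule as the increment of a smooth free energy}\label{app:free}
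In Appendices \ref{app:free}--\ref{app:poly} we have $N\le Kd$, and all estimates are uniform in $N$ and $\mathsf P$. Constants may depend on $K$ and on parameters already fixed.

The test point has index $0$. Let $\z_a=\x_a/\sqrt d$, let $\X$ have rows $\z_0,\dots,\z_N$, and put $\G=\X\X^T$. For a unit vector $\mathbf v$ we have $\E\exp(d\|\X\mathbf v\|^2/K^2)\le2^{N+1}$. A $\frac12$-net of the sphere then gives
\[
\PP(\|\X\|\ge u)\le5^d\,2^{N+1}e^{-du^2/4K^2}.
\]
Thus $\|\X\|$ has bounded moments of every order, and for a constant $K_1$ the event $\Omega=\{\|\X\|\le K_1\}$ has probability at least $1-e^{-d}$. Since $\|\z_b\|\le\|\X\|$, we also have $\|G_{aa}\|_{L^q}\le C_q$, and $\|G_{ab}\|_{L^q}\le C_qd^{-1/2}$ for $a\ne b$.

For $\kappa\ge1$ let $A(u)=\log(2\cosh\kappa u)$ and $\sigma(u)=e^{\kappa u-A(u)}=1/(1+e^{-2\kappa u})$. We allow labels in $[-1,1]$ and define
\[
\mathcal E_y(\w)=\sum_{a=0}^N\big[A(\z_a^T\w)-\kappa y_a\z_a^T\w\big],
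\qquad
F(y)=\log\E_{\w\sim\mathcal N(\mathbf 0,\mathbf I)}e^{-\mathcal E_y(\w)}.
\]
Let $\pi_y$ be the standard Gaussian reweighted by the factors of $e^{-\mathcal E_y}$ with $a\ge1$. Put $p(y)=\int\sigma(\z_0^T\w)\,d\pi_y$ and $\ell(y)=\log\frac{p(y)}{1-p(y)}$. These depend on the training labels only. Since $\sigma(u)+\sigma(-u)=1$,
\begin{equation}\label{eq:logit}
F(1,y_1,\dots,y_N)-F(-1,y_1,\dots,y_N)=\ell(y).
\end{equation}
Finally, let $\tilde y$ be obtained from the true labels by replacing each one, independently with probability $\eta$, by a uniform point of $[-1,1]$. This noise will make a test point with an interpolated label comparable to a training point.

\begin{lemma}\label{lem:smooth}
(a) For the true labels, $\E|p_*-p(y)|\le C\kappa^{-1/3}+o(1)$ as $d\to\infty$, with $C=C(K)$.

(b) For fixed $\kappa$, $\E|\ell(\tilde y)-\ell(y)|\to0$ as $\eta\to0$, uniformly in $d$.
\end{lemma}

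\begin{proof}
The measure $\pi_y$ is $1$-strongly log-concave. It therefore satisfies $W_2^2(\nu,\pi_y)\le2\,\mathrm{KL}(\nu\|\pi_y)$ for every probability measure $\nu$ \cite{ov}.

(a) Let $\pi_*$ be the true posterior. Let $m_*(y)$ and $m_\kappa(y)$ be the probabilities of the training labels, given the inputs, under the sign and the logistic likelihood respectively. Then
\[
\mathrm{KL}(\pi_*\|\pi_y)=-\sum_{a\ge1}\int\log\sigma(y_a\z_a^T\w)\,d\pi_*+\log\frac{m_\kappa(y)}{m_*(y)}.
\]
The last term has nonpositive mean, because $y$ has law $m_*$. A sample from $\pi_*$ has the same joint law with the data as $\w_*$. So the sum contributes
\[
N\,\E\log\big(1+e^{-2\kappa|\z_1^T\w_*|}\big)\le CN(1/\kappa+1/d),
\]
where we used the lower bound on $\|\x\|$.

Couple $\w\sim\pi_*$ and $\w'\sim\pi_y$ optimally, independently of $\z_0$, and put $u=\z_0^T\w$ and $u'=\z_0^T\w'$. Then $\E(u-u')^2\le C(1/\kappa+1/d)$. Since $\w$ is marginally standard Gaussian, $\PP(|u|\le2s)\le Cs+K/d$. If $|u|>2s$ and $|u-u'|\le s$, then $|\one[u>0]-\sigma(u')|\le e^{-2\kappa s}$. Take $s=\kappa^{-1/3}$.

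(b) Two measures $\pi_y,\pi_{y'}$ differ by the linear tilt $\mathbf v=\kappa\sum_{a\ge1}(y_a-y_a')\z_a$. The sum of their two relative entropies is the inner product of $\mathbf v$ with the difference of their means. Hence $W_2^2\le\|\mathbf v\|W_2$, and
\[
W_2(\pi_y,\pi_{y'})\le\kappa\|\X\|\,\|y-y'\|.
\]
As $\sigma$ is $\kappa$-Lipschitz, this gives $\E|p(\tilde y)-p(y)|\le C\sqrt\eta$.

For zero labels the measure is centered and $1$-strongly log-concave, so its second moment is at most $d$. Consequently $\int\|\w\|^2d\pi_y\le2d+2\kappa^2\|\X\|^2N$ for all labels. By Jensen's inequality $|\ell(y)|\le\log2+2\kappa\int|\z_0^T\w|\,d\pi_y$, so $\ell(y)$ and $\ell(\tilde y)$ are bounded in $L^2$. The logit is $4e^b$-Lipschitz where its modulus is at most $b$. Thus $\E|\ell(\tilde y)-\ell(y)|\le Ce^b\sqrt\eta+C/b$ for every $b>0$.
\end{proof}

\section{A finite iteration for the free energy}\label{app:iter}
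We now approximate the gradient of $F$ in the labels by the gradient of a function computed in a bounded number of steps. Fix the data. Let $(\bb_t)_{t\le1}$ be a Brownian motion in $\R^d$ with filtration $\mathcal F_t$, and write $\E_\bb$ for its expectation. On the Hilbert space of adapted processes with $\|v\|^2=\E_\bb\int_0^1\|v_t\|^2dt$, set
\[
\mathcal J(v,y)=\E_\bb\,\mathcal E_y(\w^v_1)+\tfrac12\|v\|^2,
\qquad
\w_t^v=\bb_t+\int_0^tv_s\,ds.
\]
The formula of \cite{bd,borell} states that $F(y)=-\min_v\mathcal J(v,y)$. We recall its short proof in our case. The function $V(t,\w)=-\log\E_\bb e^{-\mathcal E_y(\w+\bb_1-\bb_t)}$ has bounded gradient and Hessian, and solves $2\partial_tV+\operatorname{tr}\nabla^2V=\|\nabla V\|^2$. It\^o's formula gives
\[
\mathcal J(v,y)=V(0,\mathbf 0)+\tfrac12\E_\bb\int_0^1\|v_t+\nabla V(t,\w_t^v)\|^2dt,
\]
and the feedback $v_t=-\nabla V(t,\w_t^v)$ makes the integral vanish.

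The gradient of $\mathcal J$ in $v$ is the process $v_t+\E_\bb[\nabla\mathcal E_y(\w_1^v)\mid\mathcal F_t]$. Run gradient descent from $v^0=0$ with step $\gamma=1/(1+\kappa^2K_1^2)$, and put $\Psi(y)=-\mathcal J(v^m(y),y)$.

\begin{lemma}\label{lem:descent}
On $\Omega$, for all labels in $[-1,1]$, we have $\|\nabla_y(\Psi-F)\|\le C(1-\gamma)^m\sqrt{N+1}$, with $C$ independent of $m$.
\end{lemma}

\begin{proof}
We have $|A'|\le\kappa$ and $0\le A''\le\kappa^2$. So on $\Omega$ the cost is $1$-strongly convex in $v$, its gradient is $\gamma^{-1}$-Lipschitz, and each step is a $(1-\gamma)$-contraction. The minimizer $v^*$ has norm at most $\|\nabla_v\mathcal J(0,y)\|\le2\kappa K_1\sqrt{N+1}$. Hence
\[
\|v^m-v^*\|\le2\kappa K_1(1-\gamma)^m\sqrt{N+1}.
\]
The labels enter each step through the additive term $\gamma\kappa\X^Ty$, so $y\mapsto v^m$ is $\kappa K_1$-Lipschitz. By the envelope theorem $\nabla F=-\nabla_y\mathcal J(v^*,y)$. The map $v\mapsto\nabla_y\mathcal J(v,y)=-\kappa\X\E_\bb\w_1^v$ is also $\kappa K_1$-Lipschitz. The chain rule gives
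\[
\|\nabla_y(\Psi-F)\|\le\kappa K_1\big(\|v^m-v^*\|+\|\nabla_v\mathcal J(v^m,y)\|\big)\le\kappa K_1(1+\gamma^{-1})\|v^m-v^*\|.\qedhere
\]
\end{proof}

The iteration can be written with one coordinate per sample. Let $\mathcal Mg=\int_0^1\E_\bb[g\mid\mathcal F_t]\,dt$. Then $v_t^s=\X^T\E_\bb[g^s\mid\mathcal F_t]$, where $g^0=0$ and
\begin{equation}\label{eq:forward}
\begin{gathered}
u^s=\X\bb_1+\G\mathcal Mg^s,\qquad g^{s+1}=(1-\gamma)g^s+\gamma\big(\kappa y-\varphi_s(u^s)\big),\\
\Psi=-\E_\bb\Big[\sum_a\big(\varphi_m(u^m_a)-\kappa y_au_a^m\big)+\tfrac12(g^m)^T\G\mathcal Mg^m\Big].
\end{gathered}
\end{equation}
Here $\varphi_s=A'$ for $s<m$ and $\varphi_m=A$, acting coordinatewise. We will also use \eqref{eq:forward} with some $\varphi_s$ replaced by polynomials. The operator $\G\mathcal M$ is self-adjoint for the inner product $\E_\bb\,g^Tg'$. In all these cases the chain rule therefore yields
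\begin{equation}\label{eq:backward}
\begin{gathered}
\lambda^m=\G\mathcal M\big(\varphi_m'(u^m)-\kappa y+g^m\big),\qquad
\lambda^s=(1-\gamma)\lambda^{s+1}-\gamma\G\mathcal M\big(\varphi_s'(u^s)\lambda^{s+1}\big),\\
\nabla_y\Psi=\kappa\,\E_\bb\Big[u^m-\gamma\sum_{s=1}^m\lambda^s\Big],
\end{gathered}
\end{equation}
with coordinatewise products. Differentiation under $\E_\bb$ is justified because all quantities have Brownian moments of every order, locally uniformly in $y$.

\section{Polynomial approximation of the iteration}\label{app:poly}
Polynomials are unbounded, so replacing the $\varphi_s$ requires control of high moments of single coordinates. The operator norm of $\G$ does not provide this. We obtain it by recording how each coordinate reacts to the insertion of several samples. Throughout, $\kappa$ and $m$ are fixed.

A \emph{field} $v$ specifies, for all $d$, all $I\subset\{0,\dots,N\}$ and all $a\in I$, a function $v_a^I$ of $(\x_b,y_b)_{b\in I}$ and of the Brownian path. The quantities in \eqref{eq:forward} and \eqref{eq:backward} define fields when the recursions are run on the samples in $I$ only, with $(\G v)^I_a=\sum_{b\in I}G_{ab}v_b^I$. For $J$ disjoint from $I$ and an integer $q\ge1$, define
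\[
\delta_Jv_a^I=\sum_{J'\subset J}(-1)^{|J\setminus J'|}v_a^{I\cup J'},
\qquad
\|v\|_{(q)}=\limsup_{d\to\infty}\ \sup\ d^{|J|/2}\,\|\delta_Jv_a^I\|_{L^q}.
\]
The supremum is over $N\le Kd$, $I$, $a$, $|J|\le q$, and all laws of i.i.d.\ samples with $K$-regular inputs and labels in $[-1,1]$. Let $\mathcal A$ be the space of fields for which all these seminorms are finite, with the topology they define. It contains the constants, $y$ and $\X\bb_1$.

\begin{lemma}\label{lem:algebra}
Sums, coordinatewise products, $\mathcal M$, $\E_\bb$ and multiplication by $\G$ are continuous operations on $\mathcal A$.
\end{lemma}

\begin{proof}
The maps $\mathcal M$ and $\E_\bb$ commute with $\delta_J$ and contract $L^q$. For products, the Leibniz rule
\[
\delta_J(vv')_a^I=\sum_{J'\subset J}\delta_{J'}v_a^I\;\delta_{J\setminus J'}{v'}_a^{\,I\cup J'}
\]
gives $\|vv'\|_{(q)}\le2^q\|v\|_{(2q)}\|v'\|_{(2q)}$.

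For $\G$, put $I'=I\setminus\{a\}$. Since $\delta_Jv_b^I=\delta_Jv_b^{I'}+\delta_{J\cup a}v_b^{I'}$ for $b\in I'$,
\[
\delta_J(\G v)_a^I=G_{aa}\delta_Jv_a^I+\sum_{b\in J}G_{ab}\,\delta_{J\setminus b}v_b^{I\cup b}
+\sum_{b\in I'}G_{ab}\,\delta_{J\cup a}v_b^{I'}
+\z_a^T\sum_{b\in I'}\z_b\,\delta_Jv_b^{I'}.
\]
Let $j=|J|$, fix $R>\|v\|_{(2q)}$, and take $d$ large. By H\"older's inequality, the first three terms have $L^q$ norms at most $CR$ times
\[
d^{-j/2},\qquad d^{-1/2}d^{-(j-1)/2},\qquad Nd^{-1/2}d^{-(j+1)/2}.
\]
In the last term the sum is independent of $\x_a$. By sub-Gaussianity, that term has $L^q$ norm at most
\[
Cd^{-1/2}\,\Big\|\,\|\X\|\Big(\sum_{b\in I'}|\delta_Jv_b^{I'}|^2\Big)^{1/2}\Big\|_{L^q}\le CR\sqrt{N/d}\;d^{-j/2}.
\]
Since $N\le Kd$, we obtain $\|\G v\|_{(q)}\le C_q\|v\|_{(2q)}$.
\end{proof}

\begin{lemma}\label{lem:approx}
The fields $g^s,u^s,\varphi_s(u^s),\varphi_s'(u^s)$ of the original iteration belong to $\mathcal A$. For each $s\le m$ there are polynomials $P_i$, independent of $d$, such that $P_i(u^s)\to\varphi_s(u^s)$ and $P_i'(u^s)\to\varphi_s'(u^s)$ in $\mathcal A$.
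\end{lemma}

\begin{proof}
\emph{Composition.} Let $u\in\mathcal A$ and let $\psi$ be smooth. Let $H(\theta)$, $\theta\in[0,1]^J$, be the multilinear interpolation of the values $u_a^{I\cup J'}$, $J'\subset J$. Then
\[
\delta_J\psi(u)_a^I=\int_{[0,1]^J}\sum_{\mathcal P}\psi^{(|\mathcal P|)}(H)\prod_{B\in\mathcal P}\partial_BH\ d\theta,
\]
where $\mathcal P$ runs over the partitions of $J$. The value $H$ is a convex combination of the $u_a^{I\cup J'}$. Likewise $\partial_BH$ is a convex combination of the $\delta_Bu_a^{I\cup J'}$ with $J'\subset J\setminus B$. Put $\psi^*(t)=\max_{i\le q}\sup_{|t'|\le t}|\psi^{(i)}(t')|$. H\"older's inequality gives
\begin{equation}\label{eq:compose}
\|\psi(u)\|_{(q)}\le C(u,q)\,\limsup_{d\to\infty}\ \sup\ \big\|\psi^*(|u_a^I|)\big\|_{L^{2q}}.
\end{equation}
In particular $\psi(u)\in\mathcal A$ if $\psi$ and its derivatives grow at most polynomially. The first assertion follows by induction from Lemma \ref{lem:algebra}.

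\emph{Tails.} We claim that for some $c>0$, uniformly,
\begin{equation}\label{eq:tails}
\E\big[\one_\Omega\exp\big(c\,|u_a^{s,I}|^2\big)\big]\le C.
\end{equation}
By \eqref{eq:forward}, every coordinate of $g^s$ is bounded by $2\kappa$. Let $I'=I\setminus\{a\}$, and extend $g^{s,I'}$ by zero at $a$. Let $e_s$ be the essential supremum over Brownian paths of $\|g^{s,I}-g^{s,I'}\|$. The map $\mathcal M$ does not increase this norm. So on $\Omega$ we have $e_{s+1}\le(1+\gamma\kappa^2K_1^2)e_s+2\kappa$, and $e_s\le C$ for $s\le m$. Hence on $\Omega$
\[
|u_a^{s,I}|\le|\z_a^T\bb_1|+|\z_a^T\w'|+K_1^2e_s,
\qquad
\w'=\sum_{b\in I'}\z_b\,\mathcal Mg_b^{s,I'}.
\]
Given the data, $\z_a^T\bb_1$ is Gaussian, with variance at most $K_1^2$ on $\Omega$. The vector $\w'$ is independent of $\x_a$, and $\Omega\subset\{\|\w'\|\le C\sqrt d\}$. This proves \eqref{eq:tails}.

\emph{Approximation.} We use the classical solution of Bernstein's problem for Gaussian weights \cite{lub}. For bounded continuous $\phi$ and $c',\zeta>0$, there is a polynomial $P$ with $|\phi(t)-P(t)|\le\zeta e^{c't^2}$ on $\R$. Apply this to the bounded function $\varphi_s^{(q+1)}$ with $c'=c/(4q)$, and integrate $q+1$ times from $0$. For any $\zeta>0$ we obtain a polynomial $P$ with
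\[
|(\varphi_s-P)^{(i)}(t)|\le\zeta e^{ct^2/(2q)}\qquad(0\le i\le q+1).
\]
Now apply \eqref{eq:compose} to $\psi=\varphi_s-P$ and to $\psi'$. By \eqref{eq:tails}, the event $\Omega$ contributes at most $C\zeta$, with $C$ independent of $P$. Its complement contributes $o(1)$, since $\psi^*$ has polynomial growth, $u^s$ has bounded moments and $\PP(\Omega^c)\le e^{-d}$. A diagonal sequence in $q$ and $\zeta$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:replace}
For every $\zeta>0$ there are polynomials $\tilde\varphi_0,\dots,\tilde\varphi_m$, independent of $d$, for which the function $\tilde\Psi$ defined by \eqref{eq:forward} satisfies $\|\nabla_y\tilde\Psi-\nabla_y\Psi\|_{(1)}\le\zeta$.
\end{lemma}

\begin{proof}
Replace the nonlinearities in the order $m,m-1,\dots,0$. When $\varphi_s$ is to be replaced, the later ones are fixed polynomials, while $u^0,\dots,u^s$ and $g^s$ are still the original fields. By \eqref{eq:forward} and \eqref{eq:backward}, the gradient is obtained by finitely many operations of Lemma \ref{lem:algebra} from $\varphi_s(u^s)$, $\varphi_s'(u^s)$ and the fields
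\[
y,\qquad\X\bb_1,\qquad g^s,\qquad\varphi_i'(u^i)\quad(i<s).
\]
The displayed fields lie in $\mathcal A$ and do not depend on $\varphi_s$. By Lemma \ref{lem:approx}, some polynomial $\tilde\varphi_s$ changes the gradient by at most $\zeta/(m+1)$ in $\|\cdot\|_{(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:potential}]
Define
\[
\Phi=\frac1{1-\eta}\,\E_{\text{noise}}\,\tilde\Psi(\tilde y),
\]
where the noise acts on all $N+1$ labels. By induction on \eqref{eq:forward}, the polynomial iterates have bounded degree in the data. Their coefficients are Brownian functionals whose $L^q$ norms are polynomial in $d$ for each $q$. Hence $\tilde\Psi$ is a symmetric polynomial of bounded degree with polynomially bounded coefficients. Averaging over the noise replaces each power $y_a^i$ by $(1-\eta)y_a^i$ plus a constant, which preserves these properties. So $\Phi$ is a potential of bounded order, and it does not depend on $\mathsf P$.

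The test label matters only when the noise leaves it unchanged. Therefore
\[
\Delta\Phi=\E_{\text{noise}}\int_{-1}^1\partial_{y_0}\tilde\Psi(t,\tilde y_1,\dots,\tilde y_N)\,dt.
\]
By \eqref{eq:logit}, the same expression with $F$ equals $\E_{\text{noise}}\ell(\tilde y)$. With probability $\eta$, the noisy test label $\tilde y_0$ is uniform on $[-1,1]$ and independent of everything else. It follows that
\[
\E\big|\Delta\Phi-\E_{\text{noise}}\ell(\tilde y)\big|\le\frac2\eta\,\E\big|\partial_{y_0}(\tilde\Psi-F)(\tilde y)\big|.
\]

Given the teacher, the $N+1$ noisy samples are i.i.d. Lemma \ref{lem:replace} thus gives $\E|\partial_{y_0}(\tilde\Psi-\Psi)|\le\zeta+o(1)$. By exchangeability and Lemma \ref{lem:descent},
\[
\E\,\one_\Omega|\partial_{y_0}(\Psi-F)|\le(N+1)^{-1/2}\,\E\,\one_\Omega\|\nabla_y(\Psi-F)\|\le C(1-\gamma)^m.
\]
The event $\Omega^c$ contributes $o(1)$. Indeed $\nabla_y\Psi\in\mathcal A$, and the second-moment bound in Lemma \ref{lem:smooth}, applied to all $N+1$ samples, gives $|\partial_{y_0}F|\le C\sqrt d\,(1+\|\X\|)^2$.

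Since $2p(y)-1=\tanh(\ell(y)/2)$, we conclude that
\[
\E\big|2p_*-1-\tanh(\Delta\Phi/2)\big|\le2\E|p_*-p(y)|+\tfrac12\E|\ell(y)-\ell(\tilde y)|+\frac{\zeta+C(1-\gamma)^m}{\eta}+o(1).
\]
Using Lemma \ref{lem:smooth}, choose $\kappa$, then $\eta$, then $m$, then $\zeta$, and finally $d_0$.
\end{proof}

\section{A potential for multilayer teachers}\label{app:multi}
We prove Theorem \ref{thm:multi}. All matrix and tensor norms here are Frobenius norms. Let $H_l(\x)$ be the normalized Hermite tensors, so that $\E\langle H_l(\x),Q\rangle^2\le\|Q\|^2$, with equality for symmetric $Q$. Write $f(\U^T\x)=\sum_l\langle F_l^*,H_l(\x)\rangle$, where $\sum_l\|F_l^*\|^2\le1$. Put $\eta=d^{-\delta}$ and $p=\lceil1+1/\delta\rceil$. The integers $L,t,q$ will be fixed independently of $d$.

\paragraph{The population rule.}
Take tensors $F_0,\dots,F_L$ and a $d\times d$ matrix $B$. For $1\le l\le L$ and $j=\min(l,k)$, let $A_l(B)$ be the $d\times d^{l-1}$ flattening, along the first index, of $(\mathbf I^{\otimes j}\otimes B^{\otimes(l-j)})F_l$. Define
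\begin{equation}\label{eq:population}
\begin{gathered}
M(B)=\sum_{l=1}^LA_l(B)A_l(B)^T,\qquad B_0=0,\qquad B_{i+1}=M(B_i)^p,\\
\Pi=\mathbf I-(\mathbf I-B_L)^t,\qquad P(\x)=\sum_{l=0}^L\langle\Pi^{\otimes l}F_l,H_l(\x)\rangle .
\end{gathered}
\end{equation}
Let $P^*$ be the result for $F_l=F_l^*$. In that case $0\preceq B\preceq\mathbf I$ implies $\operatorname{tr}M(B)\le1$, so $0\preceq B_i\preceq\mathbf I$ for all $i$.

For a subspace $V$, let $\Gamma(V)$ be the span of the vectors $F_l^*(\cdot,\mathbf v_2,\dots,\mathbf v_l)$ over all $l\ge1$, where $\mathbf v_i\in V$ for $i>k$ and the other $\mathbf v_i$ are arbitrary. The map $\Gamma$ is monotone and its values lie in the column space of $\U$. So the sequence $V_0=\{0\}$, $V_{i+1}=\Gamma(V_i)$ increases and is constant from $i=r$ on.

The teacher depends only on the projection onto $V_r$. Otherwise the leap condition would give a nonzero entry of some $F_l^*$ with between $1$ and $k$ indices in $V_r^\perp$ and the rest in $V_r$. Placing the former indices first would show that $\Gamma(V_r)\not\subset V_r$.

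Each $\Gamma(V_i)$ is spanned using finitely many $l$. Hence, for all large $L\ge r$, the range of $B_i$ is $V_i$ for every $i$. As $t\to\infty$, the matrix $\Pi$ tends to the projector onto $V_r$, and $P^*$ tends to the degree-$L$ Hermite truncation of the teacher. All of this takes place in $\R^r$. We may therefore fix $L$ and then $t$, depending only on $f,k,\delta,\varepsilon$, so that
\[
\E|P^*(\x)-f(\U^T\x)|\le\varepsilon/3.
\]

\paragraph{Marked samples.}
To obtain an increment, we estimate the tensors on a small part of the input space and predict on the rest. Fix $q\ge3/\varepsilon$, give every $q$-th slab the mark $1$, and from now on take
\[
F_l=\E[q\chi(\x)\,y\,H_l(\x)].
\]
Then $\|F_l-F_l^*\|\to0$ as $d\to\infty$, uniformly in $\U$. To see this, apply a rotation fixing the first axis so that $\U$ is supported on the first $r+1$ coordinates. Both tensors are then supported there. As $\rho\to0$, the bounded functions $q\chi-1$ tend weakly to $0$ in Gaussian $L^2(\R^{r+1})$. Weak convergence is uniform on compact sets, and the entries of $f(\U^T\x)H_l(\x)$ range over a compact set as $\U$ varies.

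The matrix $\Pi$ is a polynomial in $B_L$ without constant term. So every operation in \eqref{eq:population} is Lipschitz on bounded sets in Frobenius norm, with constants independent of $d$. Thus $\E(P-P^*)^2\to0$.

\paragraph{Estimation.}
Expand \eqref{eq:population} as a formula in the $F_l$, writing $\Pi$ as a sum of positive powers of $B_L$. The formula has a bounded number of leaves. Give each leaf its own batch of $\Theta(N)$ samples, and replace it by the batch average $\hat F_l$ of $q\chi(\x)yH_l(\x)$. Different occurrences of a matrix are thus estimated independently. Call the result $\hat P$. For every fixed tensor $Q$,
\begin{equation}\label{eq:cov}
\E\langle\hat F_l-F_l,Q\rangle^2\le C\|Q\|^2/N.
\end{equation}

We show by induction that $\E\|\hat B_i-B_i\|^2\le C\eta$. This is trivial for $i=0$. Assume it for $i$, so that also $\E\|\hat B_i\|^2\le C$. Write the estimate of $A=A_l(B_i)$ as $\tilde A+E$, where $\tilde A$ uses $F_l$ and $E$ uses $\hat F_l-F_l$, both with the same independent copies of $\hat B_i$. Telescoping gives $\E\|\tilde A-A\|^2\le C\eta$. Conditioning on these copies and summing \eqref{eq:cov} over basis vectors gives, for fixed $Q,\mathbf v,\mathbf v'$,
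\[
\E\langle E,Q\rangle^2\le\frac CN\|Q\|^2,\qquad
\E\|E\mathbf v'\|^2\le\frac{Cd}N\|\mathbf v'\|^2,\qquad
\E\|E^T\mathbf v\|^2\le\frac{Cd^{j-1}}N\|\mathbf v\|^2.
\]
In the last bound, each of the $l-j$ indices acted on by $\hat B_i$ contributes $\E\|\hat B_i\|^2$ instead of $d$.

The product $AA^T$ is estimated by $(\tilde A+E)(\tilde A'+E')^T$, where primes denote an independent copy. Its error on a unit vector $\mathbf v$ is
\[
(\tilde A\tilde A'^T-AA^T)\mathbf v+E\tilde A'^T\mathbf v+\tilde AE'^T\mathbf v+EE'^T\mathbf v.
\]
These four terms have mean squares at most $C\eta$, $Cd/N$, $C/N$ and $Cd^k/N^2$. For the third, apply the first bound above to each row of $\tilde A$. All four are $O(\eta)$ by the choice of $N$. The matrix $\Xi=\hat M-M(B_i)$ has the same law as its transpose. Hence, for every fixed matrix $Q$,
\[
\E\|\Xi Q\|^2+\E\|Q\Xi\|^2\le C\eta\|Q\|^2.
\]
Now expand $\hat B_{i+1}=(M+\Xi_1)\cdots(M+\Xi_p)$, with $M=M(B_i)$ and independent $\Xi_s$. A term containing both an $M$ and a $\Xi_s$ has mean square $O(\eta)$, as one sees by multiplying outwards from that $M$. The term with no $M$ has mean square at most $d(C\eta)^p=O(\eta)$. This completes the induction.

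By telescoping, $\E\|\hat\Pi-\Pi\|^2\le C\eta$. One more application of \eqref{eq:cov} gives $\E(\hat P-P)^2\le C\eta$. Let $\bar P(\x;S)$ be the average of $\hat P$ over all orderings of $S$. By Jensen's inequality it satisfies the same bound.

\paragraph{The potential.}
For a set $T$ of $N+1$ labeled points, put
\[
\Phi(T)=\sum_a(1-\chi(\x_a))\,y_a\,\bar P\big(\x_a;T\setminus\{(\x_a,y_a)\}\big).
\]
This is a symmetric polynomial of bounded degree with polynomially bounded coefficients. It is label-linear, because each leaf has its own batch and occurs at most once in a product.

If $\chi(\x)=0$, the test point contributes nothing to any $\hat F_l$. Its label then enters only through its own summand, and
\[
\Delta\Phi(S,\x)=2\bar P(\x;S).
\]
Also $\PP(\chi(\x)=1)\to1/q$. Apply \eqref{eq:plugin} with $\bar y=f(\U^T\x)$ and $\psi(u)=u/2$, using either part of Theorem \ref{thm:realize}. Uniformly in $\U$, the excess error is at most $1/q+\varepsilon/3+o(1)$, which is below $\varepsilon$ for large $d$. \qed

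\end{appendices}
\end{document}
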